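# How Much of ERM's Bias Does Invariant Risk Minimization Remove? An Exact Answer for Unrestricted Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In linear and polynomial models with confounders or anti-causal variables, invariant risk minimization (IRM) can approach the causal predictor while empirical risk minimization (ERM) stays biased. We compare the two methods when the representation is an arbitrary function. We introduce a nonlinear general position condition, which holds generically and in the standard Gaussian models. Under it, *bi-level IRM recovers the causal predictor if and only if ERM does*. This is true for every finite number of environments, however strongly they overlap. IRM can still remove part of ERM's bias, and we compute that part. For the gradient constraint formulation we give an exact formula and a finite sample guarantee under arbitrary nonlinear scrambling. For the bi-level formulation we find the exact limit of the solution under strong overlap. In each case, disagreement between the environments' regression functions lowers the bias, and covariate shift raises it.

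## 1 Introduction

A pneumonia detector can score well by recognizing the hospital where a radiograph was taken (Zech et al., 2018). IRM (Arjovsky et al., 2019) tries to exclude such shortcuts by requiring one classifier to be optimal in several environments at once. With large networks, however, it rarely outperforms ERM (Gulrajani and Lopez-Paz, 2021).

Ahuja et al. (2021) asked when one method should be preferred to the other. They found that the methods tie under covariate shift. Under confounded or anti-causal shifts IRM wins, provided the model is polynomial, the latent variables are scrambled linearly, and there are about as many environments as parameters. They left nonlinear scrambling open. They also suggested, without proof, that IRM's advantage depends on how much the causal features overlap across environments and on how much the single-environment ERM models disagree. Earlier, Arjovsky et al. (2019, Section 4.2) had asked for a "nonlinear general position" condition that holds almost everywhere and makes IRM succeed.

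We answer these questions for unrestricted representations, in three parts.

**1) Exact recovery.** In the nonlinear case, general position has the opposite effect to the one hoped for. Under it, the causal predictor solves bi-level IRM only if it also solves ERM (Propositions 3 and 4). This covers the square and cross-entropy losses, and it applies to the example that Arjovsky et al. used to motivate IRM. In smooth models, a smooth and exactly invariant predictor beats the causal one in every training environment (Proposition 5).

**2) The size of the bias.** We solve the gradient constraint formulation exactly (Proposition 1). We solve the bi-level formulation in the limit of strongly overlapping environments (Proposition 6). In a basic confounded model the limit is

$$\frac{\text{squared bias of IRM}}{\text{squared bias of ERM}}\longrightarrow\frac{\sigma^2\rho^2}{\sigma^2\rho^2+\sum_e(\tau^e-\bar\tau)^2}.\tag{1}$$

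Here $\sigma^2$ is the variance of the causal prediction, $\rho$ measures the covariate shift, and $\tau^e$ is the spurious coefficient in environment $e$. This turns the suggestion of Ahuja et al. into a formula.

**3) Sample complexity.** The same two quantities bound the bias of empirical IRM for any bounded finite class containing the causal predictor, under any scrambling (Proposition 2).

*Table 1: ERM and IRM with unrestricted models. ERM's bias is $b$; the other symbols are defined in Section 3.*

| Formulation | Setting | ERM | IRM |
|---|---|---|---|
| Gradient constraint | Population | gains $\lVert b\rVert^2$ from spurious features | gains $\min_\lambda\mathbb E\frac{(b+b_\lambda-Up_\lambda)^2}{1+2p_\lambda}$ |
| Bi-level | General position | unbiased iff $b=0$ | unbiased iff $b=0$ |
| Bi-level | Shifts of size $t\to0$ | bias $t\beta+o(t)$ | bias $t\,\Pi\beta+o(t)$ |

## 2 Related Works

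**Guarantees for IRM.** Arjovsky et al. (2019), Rosenfeld et al. (2021) and Wald et al. (2021) prove recovery in linear models. Ahuja et al. (2021) add finite samples and polynomials. Lu et al. (2021) treat nonlinear scrambling with a different algorithm and exponential family assumptions. Toyota and Fukumizu (2024) allow continuous representations, but assume that invariance on the training environments implies invariance on all environments. Proposition 5 shows that this premise fails in standard smooth classification models.

**Failures of IRM.** Rosenfeld et al. (2021) and Chen et al. (2021) show that linear IRM fails with too few environments. The closest nonlinear result is also due to Rosenfeld et al. In a high-dimensional Gaussian model, they construct a bad predictor that is *nearly* optimal for the penalized objective and agrees with the causal one on almost all training data. Guo et al. (2021) study non-overlapping representations. Kamath et al. (2021) give discrete counterexamples. Wong et al. (2024) observe empirically that a shift in the causal features worsens IRM's finite sample behavior. Our predictors are exactly feasible and strictly better than the causal one. They exist in low dimension, under arbitrarily strong overlap, and without a parametric model.

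**Tools.** Lyapunov's convexity theorem was used for duality in constrained learning by Chamon et al. (2023). Signed environment weights appear in Krueger et al. (2021). Calibration constraints are linear in a randomized rule, a fact familiar from Bayesian persuasion (Kolotilin et al., 2025). We remove the randomization as in Dvoretzky et al. (1951) and Dynkin and Evstigneev (1976).

## 3 Bias and Sample Complexity of Unrestricted IRM

### 3.1 Invariant Risk Minimization

There are $k\ge2$ training environments, with laws $\mathbb P^e$ and weights $\pi^e>0$ that sum to one. The input $X$ lies in a standard Borel space, and $\mathbb E^e[Y^2]<\infty$. The training risk is $R=\sum_e\pi^eR^e$. We use the square loss unless stated otherwise. Let $\mu$ be the pooled law of $X$. The symbols $\mathbb E$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mu)$.

**Assumption 1 (Invariance).** There are a representation $Z=\Phi^*(X)$ and a function $m$ such that $\mathbb E^e[Y\mid Z]=m(Z)$ for all $e$.

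We call $f^*=m\circ\Phi^*$ the causal predictor and write $U=f^*(X)$. The *bias* of a predictor $f$ is $f-f^*$. Its squared norm is an out-of-distribution (OOD) excess risk: take the test environment where $X\sim\mu$ and $Y$ is drawn from its pooled law given $Z$, independently of the rest of $X$.

Define

$$p^e=\frac{d\mathbb P^e_X}{d\mu},\qquad m^e=\mathbb E^e[Y\mid X],\qquad b^e=p^e\,(m^e-f^*),\qquad b=\sum_e\pi^eb^e .$$

Then $\mathbb E^e[g(X)(Y-U)]=\mathbb E[gb^e]$, and $\mathbb E[b^e\mid Z]=0$. With infinite data ERM returns $f^*+b$. The *gain* of $f=f^*+h$ is

$$G(f)=R(f^*)-R(f)=2\langle b,h\rangle-\|h\|^2.\tag{2}$$

A predictor with positive gain cannot be a function of $Z$, and its bias has norm at least $G(f)/(2\|b\|)$.

Bi-level IRM minimizes $R(w\circ\Phi)$ subject to $w$ being optimal for $\Phi$ in every environment. For unrestricted $w$ and $\Phi$, the feasible predictors are those calibrated in every environment (Kamath et al., 2021; Wald et al., 2021):

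$$\mathcal I=\{f:\ \mathbb E^e[Y\mid f(X)]=f(X)\text{ for all }e\}.$$

The gradient constraint formulation minimizes $R$ over the larger set

$$\mathcal I_\nabla=\{f\in L^2(\mu):\ C^e(f)=0\text{ for all }e\},\qquad C^e(f)=\mathbb E^e[f\,(Y-f)].$$

Both sets contain $f^*$. Let $G_{\mathsf{IRM}}$ and $G_\nabla$ be the suprema of $G$ over them. The causal predictor solves a formulation exactly when the corresponding supremum is zero.

### 3.2 Solution and Sample Complexity of the Gradient Constraint Formulation

For $\lambda\in\mathbb R^k$, put

$$p_\lambda=\sum_e\lambda^ep^e,\qquad b_\lambda=\sum_e\lambda^eb^e,\qquad N_\lambda=b+b_\lambda-Up_\lambda .$$

**Proposition 1.** *Let Assumption 1 hold, let $\mu$ be atomless, and let $U\neq0$ almost surely. Then*

$$G_\nabla=\min_{\lambda:\ 1+2p_\lambda\ge0}\ \mathbb E\Big[\frac{N_\lambda^2}{1+2p_\lambda}\Big],\tag{3}$$

*where $0/0=0$. For a minimizer $\lambda$, every $f\in\mathcal I_\nabla$ satisfies*

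$$G_\nabla-G(f)=\mathbb E\big[(1+2p_\lambda)(f-f_\lambda)^2\big],\qquad f_\lambda=\frac{\sum_e(\pi^e+\lambda^e)p^em^e}{\sum_e(\pi^e+2\lambda^e)p^e},$$

*where the expectation is over $\{1+2p_\lambda>0\}$. If the $k$ laws of $Z$ are linearly independent, then $G_\nabla=0$ if and only if $b=0$.*

Thus this formulation is ERM with signed environment weights and rescaled labels. The term $b+b_\lambda$ is the spurious signal left after reweighting. The term $Up_\lambda$ is the price of the covariate shift that the reweighting creates.

Now suppose we have $\pi^eN$ independent samples from each environment $e$. Let $\hat R$ and $\hat C^e$ be the corresponding sample means. Empirical IRM (EIRM) minimizes $\hat R$ over a class $\mathcal H$ subject to $\sum_e\pi^e\hat C^e(f)^2\le\epsilon$. This is the program of Ahuja et al., with a plug-in estimate of the penalty. Write $|\lambda|_\pi^2=\sum_e(\lambda^e)^2/\pi^e$.

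**Proposition 2.** *Let Assumption 1 hold and $|Y|\le M$. Let $\mathcal H\ni f^*$ be a finite class of functions bounded by $M$, and set $\epsilon=8M^4k\log(4k/\delta)/N$. For any $\lambda\in\mathbb R^k$, $\nu>0$ and $\delta\in(0,1)$, suppose*

$$N\ge\frac{64M^4(1+|\lambda|_\pi)^2}{\nu^2}\Big(k\log\frac{4k}\delta+\log\frac{2|\mathcal H|}\delta\Big).$$

*Then, with probability at least $1-\delta$, EIRM is feasible and every solution satisfies*

$$\|\hat f-f^*\|\le2\big(\|b+b_\lambda\|+M\|p_\lambda\|\big)+\sqrt\nu .$$

**Implications of Proposition 2.** The algorithm does not need to know $\lambda$. No relation between $k$ and the size of the model is required, and $\Phi^*$ is arbitrary. The first term does not shrink with $N$. One might attribute it to the gradient relaxation, so we turn next to the bi-level problem.

### 3.3 OOD Performance: ERM vs. Bi-level IRM

#### 3.3.1 Exact recovery

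**Assumption 2 (Continuous features).** Under $\mu$, the variable $U$ has a Lebesgue density $q$, and the law of $X$ given $U$ is almost surely atomless.

**Assumption 3 (Nonlinear general position).** For almost every value $u$ of $U$ and all $\alpha,\tilde\alpha\in\mathbb R^k$,

$$\sum_e(\alpha^ep^e+\tilde\alpha^eb^e)=0\ \text{ almost surely given }U=u\quad\Longrightarrow\quad\alpha=0 .$$

The following is our main result.

**Proposition 3.** *Let Assumptions 1–3 hold. Use the square loss, or the cross-entropy loss with $Y\in\{0,1\}$. Then $G_{\mathsf{IRM}}=0$ if and only if $b=0$. That is, $f^*$ solves bi-level IRM if and only if it solves ERM.*

**Proof Sketch.** Assumption 3 supplies an unbiased estimate of the environment index that is uncorrelated with $Y-U$. The estimate may be very noisy. This does no harm, because the constraints involve only expectations. We raise the prediction slightly where the spurious features favor a larger label. We then use the estimate to cancel the calibration error in each environment separately. Spreading the change over many prediction levels makes the correction cost less than the change gains.

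**Proposition 4.** *Under Assumption 1, Assumption 3 holds in each of the following cases. In (iii) and (iv), $X=S(Z_1,Z_2)$ for an arbitrary measurable injection $S$, $Z=Z_1$, and Assumption 2 also holds.*

*(i) Shift in the causal features. The laws of $U$ are mutually absolutely continuous, and the $k$ laws of $Z$ given $U=u$ are linearly independent for almost every $u$. For $k=2$, they only need to differ.*

*(ii) Almost every tilt. Start from environments with all $p^e>0$ and a bounded $T(Z)$ whose law given $U$ is atomless. Reweight each $\mathbb P^e$ in proportion to $\exp(\theta^eT)$. Then (i) holds for Lebesgue almost every $\theta\in\mathbb R^k$.*

*(iii) Gaussian regression. In each environment $(Z_1,Z_2,Y)$ is Gaussian and $(Z_1,Z_2)$ is nondegenerate. The variable $U$ is a nonzero linear function of $Z_1$, and the conditional laws of $(Z_1,Z_2)$ given $U$ are pairwise distinct. In this case $b=0$ only if $m^e=f^*$ for all $e$.*

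*(iv) Gaussian classification (Rosenfeld et al., 2021). The law of $(Y,Z_1)$ is the same in all environments, with $Z_1\mid Y\sim\mathcal N((2Y-1)\mu_0,\sigma_0^2I)$ and $\mu_0\ne0$. Given $Y$, the variable $Z_2\sim\mathcal N((2Y-1)\mu_e,\sigma_e^2I)$ is independent of $Z_1$, and these $2k$ Gaussians are distinct. In this case $b\ne0$.*

**Implications of Propositions 3 and 4.**

**1. More data does not restore recovery.** In case (iii), IRM is unbiased only under pure covariate shift, where ERM is unbiased too. This holds for every $k$. Larger samples do not help either. If the class in Proposition 2 contains some $f\in\mathcal I$ with $G(f)>0$, then $f$ is feasible with the same probability bound as $f^*$. For large $N$, EIRM then has gain at least $G(f)/2$ with probability $1-\delta$.

**2. Comparison with polynomial models.** Let $\mathcal H\ni f^*$ be a finite-dimensional linear class. Suppose the $k$ functionals $h\mapsto\mathbb E^e[Uh]$ are linearly independent on the functions of $Z$ in $\mathcal H$. If $f^*$ solves the gradient formulation over $\mathcal H$, the Lagrange rule gives a $\lambda$ with $N_\lambda\perp\mathcal H$. Testing against functions of $Z$ gives $\lambda=0$, so $f^*$ also solves ERM over $\mathcal H$. Exact recovery beyond ERM therefore requires more environments than the class can distinguish in this sense.

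The predictor in Proposition 3 is only measurable. In smooth models a stronger independence condition gives a smooth one.

**Proposition 5.** *Let Assumption 1 hold, and let $X=S(U,W)$ with $S$ injective and $W$ Euclidean. Suppose the densities $\varphi^e(u,w)$ and the functions $m^e$ are smooth on an open box $J\times O$. Suppose also that, for some $u_0\in J$, the $2k$ functions $\varphi^e(u_0,\cdot)$ and $(\varphi^em^e)(u_0,\cdot)$ are linearly independent on $O$. For either loss, there are $f\in\mathcal I$ and $c>0$ such that*

$$f-f^*\in C_c^\infty(J\times O)\qquad\text{and}\qquad R^e(f)=R^e(f^*)-c\ \text{ for all }e.$$

This applies in case (iv), and in case (iii) when every $m^e\neq f^*$. All the risks fall by the same amount, so worst-case risk and penalties on risk differences also prefer $f$. For binary labels, the proof shows that $(f,W)$ is a second system of latent variables for the same data, in which $f$ is the causal predictor. No algorithm can be consistent for both.

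#### 3.3.2 The size of the bias under strong overlap

Proposition 3 does not say how large the bias is. We compute it for environments that differ by a small amount $t$. Let $\mathcal C$ be the space of measurable functions $g(u,w)$ that are smooth in $u$, with $g$ and each of its $u$-derivatives bounded. Convergence in $\mathcal C$ means uniform convergence of $g$ and of each derivative.

**Assumption 4 (Strong overlap).** The law $\mu$ does not depend on $t$. Under $\mu$, the input $X$ is in measurable bijection with a pair $(U,W)$ of independent variables. The density $q$ is smooth and positive on $\mathbb R$, and $W$ is atomless. Moreover,

$$p^e_t=1+t\psi^e,\qquad b^e_t=t\beta^e_t,\qquad \psi^e\in\mathcal C,\qquad\beta_t^e\to\beta^e\text{ in }\mathcal C .$$

Finally, there are $\xi^1,\dots,\xi^{k-1}\in\mathcal C$ with $\mathbb E[\xi^o\mid U]=\mathbb E[\xi^o\beta^e_t\mid U]=0$ for all $e$ and $t$, and $\mathbb E[\xi^o\psi^e\mid U]=1\{e=o\}$ for $e<k$.

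The last condition is a uniform version of Assumption 3. Put $\beta_t=\sum_e\pi^e\beta_t^e$ and $\beta=\sum_e\pi^e\beta^e$, so that ERM has bias $t\beta+o(t)$. Let $\mathcal L$ be the closed subspace of all $h\in L^2(\mu)$ such that

$$\mathbb E[h\mid U]=0,\qquad\mathbb E\big[h\,\{g'(U)(\beta^e-\beta)-g(U)\psi^e\}\big]=0\quad\text{for all }e\text{ and }g\in C_c^\infty(\mathbb R).\tag{4}$$

Let $\Pi$ be the orthogonal projection onto $\mathcal L$. Define $\beta_\lambda$ and $\psi_\lambda$ in the same way as $b_\lambda$.

**Proposition 6.** *Let Assumptions 1 and 4 hold. As $t\to0$, $G_{\mathsf{IRM}}/t^2\to\|\Pi\beta\|^2$. If $f_t\in\mathcal I$ solves bi-level IRM to within $o(t^2)$, then*

$$(f_t-f^*)/t\to\Pi\beta\quad\text{in }L^2(\mu).$$

*Suppose in addition that $U\sim\mathcal N(0,\sigma^2)$, that $\psi^e$ and $\beta^e$ depend only on $W$, and that $\langle\psi^e,\beta^o\rangle=0$ for all $e,o$. Then*

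$$\|\Pi\beta\|^2=\min_{\sum_e\lambda^e=0}\ \|\beta+\beta_\lambda\|^2+\sigma^2\|\psi_\lambda\|^2.\tag{5}$$

**Proof Sketch.** Linearizing the calibration constraints gives (4). The main work is the converse, that every direction in $\mathcal L$ is a limit of exactly invariant predictors. We obtain these with the correction used for Proposition 3.

**Implications of Proposition 6.** To first order IRM is never worse than ERM, and it is strictly better exactly when $\beta\notin\mathcal L$. In (5), IRM selects the best signed mixture of the environments. It pays the mixture's remaining spurious signal, plus $\sigma^2$ times the mixture's rescaled $\chi^2$ divergence from $\mu$.

## 4 Examples

**The motivating example of IRM.** Example 1 of Arjovsky et al. has

$$X_1\sim\mathcal N(0,\sigma_e^2),\qquad Y=X_1+\mathcal N(0,\sigma_e^2),\qquad X_2=Y+\mathcal N(0,1).$$

For any finite set of distinct variances, Propositions 3, 4(iii) and 5 apply. Unrestricted IRM therefore does not return $X_1$. The same holds for the anti-causal regression benchmark of Ahuja et al.

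**Colored MNIST.** Let the grayscale image have the same atomless law in all environments and determine a balanced class $X_1\in\{\pm1\}$. The label $Y$ is a noisy copy of $X_1$, with $\mathbb E^e[YX_1]=a\in(0,1)$. The color $X_2$ is a noisy copy of $Y$, with $\mathbb E^e[YX_2]=r^e$, and the $r^e$ are not all equal. Up to a common positive factor,

$$p^e\propto1+ar^eX_1X_2,\qquad b^e\propto r^e(1-a^2)X_2 .$$

Put $\bar r=\sum_e\pi^er^e$ and $r_\lambda=\sum_e\lambda^er^e$. Then $N_\lambda=0$ means $\sum_e\lambda^e=0$ and $(1-2a^2)r_\lambda=-(1-a^2)\bar r$. The positivity constraint in (3) becomes $a|\bar r+2r_\lambda|\le1$. Hence $f^*$ solves the gradient formulation if and only if

$$a|\bar r|\le|1-2a^2|.$$

The benchmark has $a=1/2$, for which this always holds. The condition fails at the parameters $a=0.8$, $\bar r=0.55$ of the two-bit counterexample of Kamath et al. The benchmark's success is fragile. If the image laws of its two environments differ at all, Proposition 1 gives $G_\nabla>0$.

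**The number of environments.** Take equal weights and $Z=(U,W_1)$. In each environment let the following be independent: $U\sim\mathcal N(0,\sigma^2)$, an atomless $W_1$ with relative density $1+t\psi^e(W_1)$, and a uniform sign $W_2$. Let $m^e=U+t\tau^eW_2$, where the mean $\bar\tau$ of the $\tau^e$ is nonzero.

Suppose the $\psi^e$ are bounded and equidistant, with $\|\psi^e-\psi^o\|^2=2\rho^2>0$ for $e\neq o$. Assumption 4 holds, with $\xi$ the dual basis of $\psi^1,\dots,\psi^{k-1}$. When $\sum_e\lambda^e=0$, we have $\|\psi_\lambda\|^2=\rho^2|\lambda|^2$. So (5) is the minimum of $(\bar\tau+\lambda\cdot\tau)^2+\sigma^2\rho^2|\lambda|^2$, which gives (1).

If the $\tau^e$ are bounded and $V=\sum_e(\tau^e-\bar\tau)^2$ grows in proportion to $k$, IRM keeps a fraction $\Theta(1/k)$ of ERM's squared bias, whatever the dimension. The upper bound also holds at $t=1$ if $U$ and the noise are bounded instead. Take $\lambda^e=-\bar\tau(\tau^e-\bar\tau)/V$. Both $\lambda$ and $((\pi^e+\lambda^e)\tau^e)_e$ sum to zero and have squared length $O(1/k)$. Proposition 2 then bounds the bias by $O(\rho(1+M)/\sqrt k)+\sqrt\nu$.

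## 5 Conclusion

With unrestricted representations and finitely many environments in general position, IRM is unbiased only when ERM is. It can still reduce the bias, by an amount that grows with the disagreement between environments and shrinks with covariate shift.

Our formula for the bi-level problem is asymptotic, and all our quantitative results use the square loss. We study invariance of the conditional mean, as IRM does. For real-valued labels, invariance of the whole conditional law is a stronger constraint that we have not analyzed.

## 6 Supplement: Proofs for the Propositions

### 6.1 Proof of Proposition 1

For $f=f^*+h$, we have $C^e(f)=\mathbb E[h(b^e-Up^e)-h^2p^e]$. Hence

$$G(f)+2\lambda\cdot C(f)=\mathbb E\big[2hN_\lambda-(1+2p_\lambda)h^2\big].\tag{6}$$

The supremum of (6) over $h$ is the expectation in (3) if $1+2p_\lambda\ge0$, and $+\infty$ otherwise. It is always at least $G_\nabla$. We show that equality holds for some $\lambda$.

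The set $\{(G(f),C(f)):f\in L^2(\mu)\}$ is convex. Indeed, by Lyapunov's theorem the range of a finite-dimensional atomless vector measure is convex. Any convex combination of the values at $f_1$ and $f_2$ is therefore attained by $f_11_A+f_21_{A^c}$ for some set $A$.

Next, $0$ lies in the relative interior of the range of $C$. If not, there is a $\lambda$ such that $\lambda\cdot C\le0$ everywhere and $\lambda\cdot C\not\equiv0$. Replacing $h$ by $sh$ and letting $s\to0$ from both sides gives $b_\lambda=Up_\lambda$, and then $p_\lambda\ge0$. Now $\mathbb E[U^2p_\lambda]=\mathbb E[Ub_\lambda]=0$. So $p_\lambda=b_\lambda=0$ and $\lambda\cdot C\equiv0$, a contradiction.

The function $c\mapsto\sup\{G(f):C(f)=c\}$ is concave and at most $\|b\|^2$. It therefore has a supergradient $-2\lambda$ at $0$. This says that $G+2\lambda\cdot C\le G_\nabla$ everywhere, which proves (3). Completing the square in (6) gives the second claim, since $f_\lambda=f^*+N_\lambda/(1+2p_\lambda)$.

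If $G_\nabla=0$, then $N_\lambda=0$ for a minimizer $\lambda$. Conditioning on $Z$ gives $U\,\mathbb E[p_\lambda\mid Z]=0$. Linear independence forces $\lambda=0$, and so $b=N_0=0$. The converse follows from (2). ∎

### 6.2 Proof of Proposition 2

We have $|f(Y-f)|\le2M^2$ and $C^e(f^*)=0$. By Hoeffding's inequality, with probability at least $1-\delta/2$,

$$\pi^e\hat C^e(f^*)^2\le8M^4\log(4k/\delta)/N\quad\text{for all }e.$$

On this event $f^*$ is feasible, so $\hat G(\hat f):=\hat R(f^*)-\hat R(\hat f)\ge0$. Cauchy–Schwarz gives $|\lambda\cdot\hat C(\hat f)|\le|\lambda|_\pi\sqrt\epsilon$.

For fixed $f$, the quantity $\hat G+2\lambda\cdot\hat C$ is an average of $N$ independent terms. A term from environment $e$ is bounded by $4M^2(1+|\lambda^e|/\pi^e)$. The squares of these bounds sum to at most $16M^4N(1+|\lambda|_\pi)^2$. Thus, with probability at least $1-\delta/2$, all $f\in\mathcal H$ satisfy

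$$G+2\lambda\cdot C\ \ge\ \hat G+2\lambda\cdot\hat C-4M^2(1+|\lambda|_\pi)\sqrt{2\log(2|\mathcal H|/\delta)/N}.$$

On both events, the bound on $N$ gives $G(\hat f)+2\lambda\cdot C(\hat f)\ge-\nu$. With $h=\hat f-f^*$, the left side equals $2\langle h,b+b_\lambda-\hat fp_\lambda\rangle-\|h\|^2$. Put $\Delta=\|b+b_\lambda\|+M\|p_\lambda\|$. Then $\|h\|^2\le2\Delta\|h\|+\nu$, so $\|h\|\le2\Delta+\sqrt\nu$. ∎

### 6.3 Constructing exactly invariant predictors

Let Assumptions 1 and 2 hold. For a function $g$ of $X$, write

$$[g](u)=q(u)\,\mathbb E[g\mid U=u].$$

Thus $[b^e]=0$, and $q^e=[p^e]$ is the density of $U$ in environment $e$.

A *move* $(d,w)$ consists of a number $d$ and a function $w(X)\ge0$. It changes the prediction from $U$ to $U+d$ with probability $w(X)$. Its *defect* is the vector function

$$D^e(u)=[w(b^e-dp^e)](u-d)-[wb^e](u).\tag{7}$$

Its *gain* is $\mathbb E[w(\theta_db-\kappa_d)]$. For the square loss, $\theta_d=2d$ and $\kappa_d=d^2$. For cross-entropy we require $U+d\in(0,1)$ wherever $w>0$, and

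$$\theta_d=\operatorname{logit}(U+d)-\operatorname{logit}U,\qquad\kappa_d=\mathsf{KL}\big(\mathrm{Ber}(U)\,\|\,\mathrm{Ber}(U+d)\big).$$

**Lemma 1.** *Suppose finitely many moves $(d_j,w_j)$ satisfy $\sum_jw_j\le1$, and their defects sum to zero. Then there is a deterministic $f\in\mathcal I$ whose gain is the sum of their gains.*

*Proof.* Add $d_0=0$ and $w_0=1-\sum_jw_j$. Put $V=(p^1,\dots,p^k,b^1,\dots,b^k)$. We first find a partition $(A_j)$ with $\mathbb E[1_{A_j}V\mid U]=\mathbb E[w_jV\mid U]$, by the extreme point argument of Lindenstrauss (1966).

Consider all nonnegative tuples $(w_j')$ that sum to one and have these conditional expectations. They form a nonempty, convex, weak* compact set, which has an extreme point. Suppose that point is not $\{0,1\}$-valued. Then two of its coordinates exceed some $c>0$ on a set $A$ of positive measure.

By conditional atomlessness, we can cut $A$ at conditional quantiles into $2k+1$ pieces $E_i$ of equal conditional probability given $U$. Choose a measurable unit vector $a(U)$ with $\sum_ia_i(U)\,\mathbb E[1_{E_i}V\mid U]=0$. The nonzero function $\pm c\sum_ia_i(U)1_{E_i}$ can be added to one of the two coordinates and subtracted from the other. This contradicts extremality, so the partition exists.

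Set $f=U+d_j$ on $A_j$. For bounded $g$,

$$\mathbb E^e[g(f)(Y-f)]=\int g(u)\sum_{j\ge0}[w_j(b^e-d_jp^e)](u-d_j)\,du .$$

Since $[w_0b^e]=-\sum_{j\ge1}[w_jb^e]$, the sum is the total defect, which is zero. So $f\in\mathcal I$. The gain is preserved because $1$ and $b$ are linear combinations of the coordinates of $V$. ∎

Call $\chi(X)\in\mathbb R^k$ an *environment estimate* if, for all $e$ and $o$,

$$\mathbb E[\chi^op^e\mid U]=1\{e=o\},\qquad\mathbb E[\chi^ob^e\mid U]=0.\tag{8}$$

**Lemma 2.** *Let $\chi$ satisfy (8), let $s,\gamma>0$, and let $D:\mathbb R\to\mathbb R^k$ vanish outside a Borel set $\Omega$. Put*

$$c^e(u)=\gamma\{q^e(u-s)-q^e(u+s)\}-D^e(u)/s .$$

*Suppose $q>0$ on $\Omega+s$, and $|\chi\cdot c(U-s)|\le\gamma q(U)$ whenever $U-s\in\Omega$. Then there are moves $(s,w_+)$ and $(-s,w_-)$ with total defect $-D$ such that*

$$[w_\pm b^e]=0,\qquad w_+\le\gamma1\{U+s\in\Omega\},\qquad w_-\le2\gamma1\{U-s\in\Omega\}.$$

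*Proof.* Take

$$w_+=\gamma1\{U+s\in\Omega\},\qquad w_-=1\{U-s\in\Omega\}\Big(\gamma+\frac{\chi\cdot c(U-s)}{q(U)}\Big).$$

The hypothesis gives nonnegativity and the stated bounds, and (8) gives $[w_\pm b^e]=0$. By (7) and (8), the total defect vanishes outside $\Omega$. On $\Omega$ it equals

$$-s\gamma q^e(u-s)+s\{\gamma q^e(u+s)+c^e(u)\}=-D^e(u).\qquad∎$$

### 6.4 Proof of Proposition 3

If $b=0$, then $f^*$ minimizes $R$ over all predictors and is feasible. Suppose $b\ne0$. Since $\mathbb E[b]=0$, the event $P=\{b>0\}$ has positive probability.

**Step 1: an environment estimate.** With $V$ as in Lemma 1, let

$$\Gamma(U)=\mathbb E\big[VV^{\mathsf T}/(1+|V|)\mid U\big].$$

By Assumption 3, every vector in the kernel of $\Gamma$ has its first $k$ coordinates equal to zero. The first $k$ coordinate vectors therefore lie in the range of $\Gamma$. Let $\chi$ consist of the first $k$ coordinates of $\Gamma^+V/(1+|V|)$, where $\Gamma^+$ is the pseudoinverse. Then (8) holds and $|\chi|\le\|\Gamma^+(U)\|$.

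**Step 2: a progression of similar levels.** Put $a(u)=([1_Pb^e](u))_e$. For some $K\ge2$, there is a bounded set $F_0\subset\mathbb R$ of positive measure on which

$$1/K\le q\le K,\qquad[1_Pb]\ge1/K,\qquad|a|\le K,\qquad\|\Gamma^+\|\le K .$$

For cross-entropy we also take $F_0\subset[1/K,1-1/K]$. For both losses, if $U\in F_0$ and $0<s\le1/(4K^3)$, then

$$\theta_s\ge2s,\qquad0\le\kappa_{\pm s}\le4Ks^2.\tag{9}$$

For cross-entropy this uses $\operatorname{logit}'\ge4$ and $\mathsf{KL}(\mathrm{Ber}(u)\|\mathrm{Ber}(v))\le(u-v)^2/(v(1-v))$.

Fix an even integer $L$ and $\eta>0$ such that

$$\eta/4+16K^3(K/L+2\eta)\le1/(4K^2).\tag{10}$$

The vectors $a$ and $(q^e)_e$ are bounded on $F_0$. So there is a subset $F\subset F_0$ of positive measure on which each has oscillation at most $\eta$.

Translation is continuous in $L^1$. For all small $s$, the set $\bigcap_{j=0}^{L+1}(F-js)$ therefore has positive measure. Choose a subset $I$ of it that has positive measure $|I|$ and lies in a half-open interval of length $s$. The translates $I_j=I+js$ are disjoint, and $I_0,\dots,I_{L+1}\subset F$.

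**Step 3: the spurious move.** Let $\phi=\min(j,L-j)/L$ on $I_j$ for $0\le j\le L$, and $\phi=0$ elsewhere. Then $\int\phi=L|I|/4$. Take the move $(s,w)$ with $w=16K^3s\,\phi(U)1_P$. Its defect is

$$D^e(u)=16K^3s\big\{(\phi a^e)(u-s)-(\phi a^e)(u)-s\,(\phi\,[1_Pp^e])(u-s)\big\}.$$

It vanishes outside $\Omega=I_1\cup\dots\cup I_L$. For small $s$, we have $|D|\le16K^3s(K/L+2\eta)$. By (9), the gain of the move is at least

$$16K^3s\,(2s/K-4K^2s^2)\,L|I|/4\ \ge\ 4K^2s^2L|I| .$$

**Step 4: the correction.** Apply Lemma 2 with $\gamma=1/4$. By (10), $|c|\le1/(4K^2)$ on $\Omega$. Hence $|\chi\cdot c|\le1/(4K)\le\gamma q$, as required. By (9) and $[w_\pm b]=0$, the two correcting moves lose at most

$$4Ks^2\cdot\tfrac34\cdot KL|I|=3K^2s^2L|I| .$$

The three weights sum to at most $3/4+16K^3s$, which is at most $1$ for small $s$. Lemma 1 gives $f\in\mathcal I$ with $G(f)\ge K^2s^2L|I|>0$. ∎

### 6.5 Proof of Proposition 4

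(i) Condition the relation in Assumption 3 on $Z$. The terms $b^e$ vanish, which leaves $\sum_e\alpha^eq^e(u)\,\mathbb P^e(dz\mid U=u)=0$. Hence $\alpha=0$.

(ii) The tilt preserves Assumption 1. Fix $u$ and consider the functions $\exp(\theta^eT)\,\mathbb E[p^e\mid Z]$ under the law given $U=u$. For each $e$ they span an infinite-dimensional space as $\theta^e$ varies. We can therefore choose $\theta^1,\dots,\theta^k$ in turn to make the $k$ functions independent. Their Gram determinant is then a nonzero analytic function of $\theta$, so its zero set is null. Fubini's theorem finishes the argument.

For the remaining cases we use the following fact. If $\varphi_i$ are distinct Gaussian densities and $l_i$ are polynomials with $\sum_il_i\varphi_i=0$, then every $l_i=0$. To see this, restrict to a generic line. There the nonzero $l_i$ stay nonzero, and the log-densities differ by nonconstant polynomials. One nonzero term would then dominate the others at infinity.

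(iii) Two distinct Gaussian conditional laws agree for at most one value of $u$. For all other $u$, apply the fact on the hyperplane $\{U=u\}$. It gives $\alpha^e+\tilde\alpha^e(m^e-u)=0$ there, for each $e$. Taking $\mathbb E^e[\,\cdot\mid U=u]$ gives $\alpha^e=0$. The choice $\alpha=0$, $\tilde\alpha=\pi$ shows that $b=0$ forces $m^e=f^*$.

(iv) Let $\varphi^e_\pm$ be the two densities of $Z_2$ in environment $e$. On $\{U=u\}$, up to a common positive factor,

$$p^e\propto u\varphi^e_++(1-u)\varphi^e_-,\qquad b^e\propto u(1-u)(\varphi^e_+-\varphi^e_-).$$

This change of basis is invertible. So all $2k$ functions are linearly independent, and in particular $b\neq0$. ∎

### 6.6 Proof of Proposition 5

Let $g=(\varphi^e,\varphi^em^e)_e$, with values in $\mathbb R^{2k}$. By independence, there are $\omega_1,\dots,\omega_{2k}\in C_c^\infty(O)$ such that the vectors $\int\omega_i(w)g(u_0,w)\,dw$ form a basis. Define

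$$\Theta(u,a)=\int_O\int_u^{u+a\cdot\omega(w)}g(v,w)\,dv\,dw .$$

Then $\Theta(u,0)=0$, and $\partial_a\Theta(u_0,0)$ is invertible. The implicit function theorem gives a smooth $a(u,y)$ near $(u_0,0)$ with $\Theta(u,a(u,y))=y$ and $a(u,0)=0$.

Take a nonzero smooth bump $\phi\ge0$ supported near $u_0$. For small $t>0$, put

$$y(u)=t\big(\phi'(u),\ u\phi'(u)-\phi(u)\big)_e,\qquad H(u,w)=\big(u+a(u,y(u))\cdot\omega(w),\ w\big).$$

The map $H$ is a diffeomorphism, equal to the identity outside a compact subset of $J\times O$. Let $f$ be the first coordinate of $H^{-1}$. Then $\{f\le u\}=\{U\le u+a(u,y(u))\cdot\omega(W)\}$, and so

$$\mathbb P^e(f\le u)=\mathbb P^e(U\le u)+t\phi'(u),$$

$$\mathbb E^e[Y1\{f\le u\}]=\mathbb E^e[U1\{U\le u\}]+t\big(u\phi'(u)-\phi(u)\big).$$

The two added terms have derivatives $t\phi''$ and $tu\phi''$. The second measure is therefore $u$ times the first, which means $\mathbb E^e[Y\mid f]=f$.

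For a calibrated predictor, $R^e(f)$ is a constant minus $\mathbb E^e[\Lambda(f)]$. Here $\Lambda(u)=u^2$ for the square loss, and $\Lambda$ is the negative binary entropy for cross-entropy. Every risk thus falls by $t\int\Lambda\phi''=t\int\Lambda''\phi>0$. ∎

### 6.7 Proof of Proposition 6

We use $\sum_e\pi^e\psi^e=0$ throughout. In particular, the condition for $e=k$ in (4) follows from the others.

**Step 1: weak limits lie in $\mathcal L$.** Put $h_t=(f_t-f^*)/t$. Since $G(f_t)\ge-o(t^2)$, equation (2) shows that $h_t$ is bounded in $L^2$. For $g\in C_c^\infty(\mathbb R)$, invariance gives

$$\mathbb E\big[g(f_t)(\beta_t^e-h_t-th_t\psi^e)\big]=0 .$$

Averaging over $e$ gives $\mathbb E[g(f_t)(\beta_t-h_t)]=0$. Since $\|g(f_t)-g(U)\|=O(t)$ and $\mathbb E[g(U)\beta^e_t]=0$, it follows that $\mathbb E[g(U)h_t]\to0$. Subtracting the average and dividing by $t$ gives

$$\mathbb E\Big[\frac{g(U+th_t)-g(U)}t\,(\beta^e_t-\beta_t)\Big]=\mathbb E[g(f_t)h_t\psi^e].$$

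Replace the quotient by $g'(U)h_t$, and $g(f_t)$ by $g(U)$. Each replacement costs $O(t\|h_t\|^2)$. Every weak limit point of $h_t$ therefore satisfies (4).

**Step 2: smooth directions are dense.** Let $\mathcal L_0$ consist of the elements of $\mathcal L\cap\mathcal C$ with compact support in $u$. We show that $\mathcal L_0$ is dense in $\mathcal L$. Define

$$\mathsf Ah=\big([h(\beta^e-\beta)]\big)_{e<k},\qquad\mathsf Th=(\mathsf Ah)'+\big([h\psi^e]\big)_{e<k},$$

with the derivative taken in the sense of distributions. Then $h\in\mathcal L$ exactly when $[h]=0$ and $\mathsf Th=0$. For $a:\mathbb R\to\mathbb R^{k-1}$, put $\mathsf Ja=a(U)\cdot\xi/q(U)$. Assumption 4 gives $[\mathsf Ja]=0$ and $\mathsf T\mathsf Ja=a$.

Let $h\in\mathcal L$, and let $\zeta_n(u)=\zeta(u/n)$ be smooth cutoffs. Since $\mathsf T(\zeta_nh)=\zeta_n'\mathsf Ah$, the function $\zeta_nh-\mathsf J(\zeta_n'\mathsf Ah)$ lies in $\mathcal L$. It converges to $h$, because $\mathsf Ah/q\in L^2(\mu)$ and $\zeta_n'=O(1/n)$. So we may assume that $h$ has compact support in $u$.

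View $h$ as a function of $u$ with values in $L^2(W)$, and mollify it in $u$ to get $h_\eta=j_\eta*h$. Then $h_\eta\to h$ and $[h_\eta]=0$. We claim that $\mathsf Th_\eta\to0$ in $L^2(du)$. This is the commutator argument of Friedrichs (1944). With $a^e(u)=q(u)(\beta^e-\beta)(u,\cdot)$,

$$(\mathsf Ah_\eta-j_\eta*\mathsf Ah)^e(u)=\int j_\eta(u-v)\,\langle h(v),a^e(u)-a^e(v)\rangle_{L^2(W)}\,dv .$$

The function $a^e$ is Lipschitz on compact sets. The derivative of the right side is therefore bounded by a constant times the convolution of $\|h(\cdot)\|_{L^2(W)}$ with $|xj_\eta'(x)|+j_\eta(x)$. The $L^1$ norm of this kernel does not depend on $\eta$. The derivative tends to zero in $L^2$ for smooth $h$, and hence for all $h$ by density. Also $[h_\eta\psi^e]-j_\eta*[h\psi^e]\to0$. Since $j_\eta*\mathsf Th=0$, the claim follows.

Next replace $h_\eta(u,\cdot)$ by its conditional expectation on a fine finite partition of the range of $W$. The result $\tilde h$ lies in $\mathcal C$ and has $[\tilde h]=0$. It approximates $h_\eta$ and its first derivative in $L^2(W)$, uniformly in $u$. So both $\|\tilde h-h\|$ and $\|\mathsf T\tilde h\|_{L^2(du)}$ can be made arbitrarily small, with supports in a fixed compact interval. Then $\tilde h-\mathsf J\mathsf T\tilde h\in\mathcal L_0$ approximates $h$.

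**Step 3: every smooth direction is attained.** Fix $h\in\mathcal L_0$ and $\gamma\in(0,1/4)$, and put $y_j=j\gamma$. Mollified hat functions give smooth $\omega_j\ge0$, supported within $2\gamma$ of $y_j$, such that $\sum_j\omega_j(y)=1$ and $\sum_jy_j\omega_j(y)=y$. Let $\zeta\in C_c^\infty(\mathbb R)$ take values in $[0,1]$ and equal $1$ on the support of $h$. Use the finitely many nonzero moves

$$d_j=ty_j,\qquad w_j=(1-3\gamma)\,\zeta(U)\,\omega_j(h).$$

Taylor expansion of (7) gives their total defect:

$$D^e=-(1-3\gamma)\big\{t[h]+t^2[h\beta_t^e]'+t^2[h\psi^e]\big\}+t^2\sum_jy_j^2[w_j]'+O(t^3).$$

Since $[h]=0$ and $\mathsf Th=0$, we have $D^e=t^2D_0+o(t^2)$ uniformly, where $D_0$ is bounded and does not depend on $e$. The defect is supported in a fixed compact interval $\Omega$.

We correct it by Lemma 2 with $s=t$. Since $q^e=q+t[\psi^e]$, we have, uniformly on $\Omega$,

$$c=-t(2\gamma q'+D_0)\mathbf 1+o(t).$$

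To build $\chi$, put $v=(1,\xi^1/t,\dots,\xi^{k-1}/t)$ and $\mathsf M_t=\mathbb E[p_tv^{\mathsf T}\mid U]$, where $p_t=(p^e_t)_e$. Then $\mathsf M_t=\mathsf M_0+O(t)$ for a constant matrix $\mathsf M_0$. Its first column is $\mathbf 1$ and its other columns form a basis of $\pi^\perp$, so it is invertible.

The vector $\chi^{\mathsf T}=v^{\mathsf T}\mathsf M_t^{-1}$ satisfies (8). The first coordinate of $\mathsf M_t^{-1}c$ is $O(t)$, and the others are $o(t)$. Hence $\chi\cdot c=o(1)$ uniformly. Since $q$ is bounded below on compact sets, Lemma 2 applies for small $t$.

All the weights sum to at most one, and the correction loses at most $3\gamma t^2$. Moreover, $\sum_jy_j^2\omega_j(y)\le y^2+4\gamma^2$. Lemma 1 therefore gives

$$\liminf_{t\to0}G_{\mathsf{IRM}}/t^2\ \ge\ (1-3\gamma)\big(2\langle h,\beta\rangle-\|h\|^2-4\gamma^2\big)-3\gamma .$$

Let $\gamma\to0$, and then let $h\to\Pi\beta$ using Step 2. This gives $\liminf G_{\mathsf{IRM}}/t^2\ge\|\Pi\beta\|^2$.

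**Step 4: convergence.** By Step 1, $\langle h_t,\beta_t-\Pi\beta\rangle\to0$. So (2) gives

$$G(f_t)/t^2=\|\Pi\beta\|^2-\|h_t-\Pi\beta\|^2+o(1).$$

Together with Step 3, this proves both limits.

**Step 5: the closed form.** Let $\lambda$ minimize the right side of (5), and put $h=\beta+\beta_\lambda-U\psi_\lambda$. Approximating $g(u)=u$ by cutoffs in (4) shows that

$$h-\beta=\sum_e\lambda^e\{(\beta^e-\beta)-U\psi^e\}\ \perp\ \mathcal L .$$

We also have $\mathbb E[h\mid U]=0$. By Stein's identity $\mathbb E[Ug(U)]=\sigma^2\mathbb E[g'(U)]$, the second expression in (4) equals

$$\mathbb E[g'(U)]\,\big\{\langle\beta+\beta_\lambda,\beta^e-\beta\rangle+\sigma^2\langle\psi_\lambda,\psi^e\rangle\big\}.$$

The term in braces is half the derivative of the objective in (5) along the $e$-th coordinate vector minus $\pi$. It vanishes at the minimizer. Thus $h\in\mathcal L$ and $h=\Pi\beta$. Computing $\|h\|^2$ gives (5). ∎
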